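# LARGE LATTICE-SUBSPACES OF DIRECTED SUBSPACES, AND SIMPLEX SECTIONS OF POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a directed subspace of $\mathbb R^m$ is not a lattice, one may ask how large a lattice it contains. We prove that a directed subspace of dimension $n\ge2$ in $\mathbb R^m$, $m\ge4$, contains a lattice-subspace of dimension at least $c\max\{\sqrt n/\log n,\ n/\log\log m\}$, where $c>0$ is an absolute constant. The first bound does not depend on $m$, and the second is optimal up to the factor $O(\log\log m)$. For rational input, a randomized algorithm finds such a subspace in expected polynomial time. In particular, every convex polytope of dimension $d\ge2$ has an affine section, not necessarily through its interior, which is exactly a simplex with at least $c\sqrt d/\log d$ vertices.

*Mathematics Subject Classification.* Primary 06F20; Secondary 52B05, 68W20.
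*Key words and phrases.* Lattice-subspace, directed order, simplex section, randomized algorithm.

## 1. Introduction

A market with $m$ states and $n$ independent securities is described by an $n$-dimensional subspace $W$ of $\mathbb R^m$. Aliprantis, Brown and Werner [3] showed that the cheapest insurance of every portfolio can be chosen independently of prices precisely when $W$ is a lattice. Since this condition is very restrictive, it is natural to look for a large part of the market in which it holds.

We order $\mathbb R^m$ coordinate-wise, write $x(j)$ for the $j$-th coordinate of $x$, and put $W^+=\{x\in W:x\ge0\}$. A subspace $W$ is *directed* if $W=W^+-W^+$. It is a *lattice-subspace* if it is a lattice in the induced order. Every lattice-subspace of $W$ lies in $W^+-W^+$, so it suffices to consider directed subspaces. All logarithms are to base 2.

Abramovich, Aliprantis and Polyrakis [1] characterized the lattice-subspaces of $\mathbb R^m$. Del Valle, Kreinovich and Wojciechowski [8] gave polynomial-time tests for the lattice property and for directedness. Here we show that a space which passes the second test always has a large subspace which passes the first.

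**Theorem 1.1.** *Every directed subspace $W\subseteq\mathbb R^m$ of dimension $n\ge2$ contains a lattice-subspace of dimension at least*

$$\max\left\{\frac{\sqrt n}{15\log n+1026},\ \ \frac{n}{5\log\log m+1026}\right\}.\tag{1.1}$$

*If $W$ is given by a rational basis, such a subspace can be found by a randomized algorithm whose answer is always correct and whose expected running time is polynomial in the length of the input.*

A bound independent of $m$ has no analogue for general closed cones. A space ordered by a circular cone has no three-dimensional lattice-subspace, although polyhedral cones approximate that cone arbitrarily well.

The closest earlier work concerns unavoidable faces and quotients of polytopes, because a quotient which is a $(k-1)$-simplex gives a lattice-subspace of dimension $k$. In this way Euler's formula gives $k=3$ for $n\ge4$, and a computer-aided theorem of Meisinger, Kleinschmidt and Kalai [16] gives $k=4$ for $n\ge10$. We know of no better published bound independent of $m$. The existence of simplex quotients of every dimension is a conjecture going back to Perles and Kalai; see [12, 16], and [7] for recent related work. We do not address that conjecture, which asks for a more special configuration and specifies no rate. In terms of $m$, elementary counting gives $n/\log(m+1)$, so (1.1) improves the dependence on $m$ exponentially.

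Section 2 translates the problem into one about sets of indices. Section 3 proves the second bound in (1.1). Section 4 reduces the number of coordinates to at most $n^{n^2}$ while retaining dimension $\sqrt n$, which gives the first bound. Section 5 gives the consequence for polytopes.

## 2. Free Sets

Let $W\subseteq\mathbb R^m$ have dimension $n$. As in [1, 8], we use the vectors $y_1,\dots,y_m\in W^*$ given by $y_j(x)=x(j)$. They generate an $n$-dimensional cone $K$ whose dual is $W^+$. Hence $W$ is directed if and only if $K$ contains no line, and we assume this from now on.

For $U\subseteq\{1,\dots,m\}$, let $\operatorname{cl}(U)$ be the set of indices $j$ for which the system

$$x\in W,\qquad x\ge0,\qquad x|_U=0,\qquad x(j)=1\tag{2.1}$$

has no solution. For rational $W$, linear programming computes $\operatorname{cl}(U)$ in polynomial time. Since every face of $K$ is exposed, $j\in\operatorname{cl}(U)$ exactly when $y_j$ lies in the smallest face of $K$ containing $\{y_i:i\in U\}$.

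Thus the *closed* sets $F=\operatorname{cl}(F)$ form a lattice isomorphic to the face lattice of $K$. We write $\operatorname{rk}F$ for the dimension of the corresponding face. A *cover* of $F$ is a closed set $G\supset F$ of rank $\operatorname{rk}F+1$, and $\nu(F)$ is the number of covers. The covers of $\operatorname{cl}(\emptyset)$ are called *atoms*. The covers of $F$ are the minimal sets among $\operatorname{cl}(F\cup\{j\})$, $j\notin F$, so they too can be listed in polynomial time.

Every interval of rank $r\ge1$ in this lattice is the face lattice of an $(r-1)$-polytope, including the empty face [18, Theorem 2.7]. Such a polytope has at least $r$ vertices, and each of its faces is the join of its vertices. We therefore have the following facts.

- **(P1)** The sets $G\setminus F$, for $G$ a cover of $F$, are pairwise disjoint, and $G=\operatorname{cl}(F\cup\{j\})$ for every $j\in G\setminus F$.
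- **(P2)** $n-\operatorname{rk}F\le\nu(F)\le m$.
- **(P3)** If $R$ consists of one index from each of these sets $G\setminus F$, then $H=\operatorname{cl}(F\cup(H\cap R))$ for every closed $H\supseteq F$.

**Definition 2.1.** A set $I$ of indices is *free* if $i\notin\operatorname{cl}(I\setminus\{i\})$ for every $i\in I$.

The next lemma restates the criterion of [1] for subspaces of $W$.

**Lemma 2.2.** *The space $W$ contains a lattice-subspace of dimension $k$ if and only if there is a free set of size $k$. For rational $W$, the subspace can be computed from the free set in polynomial time.*

*Proof.* ($\Leftarrow$) Let $I$ be free. Solving (2.1), we obtain $x_i\in W^+$ with $x_i(j)=\delta_{ij}$ for $i,j\in I$. These vectors are independent, and $\sum\alpha_ix_i\ge0$ if and only if all $\alpha_i\ge0$. Their span is therefore a lattice.

($\Rightarrow$) By Yudin's theorem, the positive cone of a $k$-dimensional lattice-subspace is generated by a basis $x_1,\dots,x_k$. Each facet of this cone is cut out by one of the defining inequalities $x(j)\ge0$. So there are indices $j_a$ with $x_a(j_a)>0$ and $x_{a'}(j_a)=0$ for $a'\ne a$. They form a free set. □

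## 3. Few Coordinates

Every closed set is the closure of a free set, and there are at least $2^n$ closed sets. If free sets have size at most $k$, then $2^n\le(m+1)^k$. This is the familiar Sauer–Shelah type of estimate.

We improve it by climbing the lattice at random. If we meet a set with few covers, we start again from that set, at a small cost in rank. If we do not, the climb has so many possible endpoints that most of them need many generators. For $n\ge2$, the routine $\mathbf{CLIMB}(W)$ is as follows.

```
input W
T := least integer ≥ 0 with (3/4)^T · log m ≤ 1
b := ⌈n/(2T+1024)⌉ − 1;   s := 2b;   F := cl(∅)
if b = 0
    return {j} for any j ∉ F
repeat
    R := one index from G \ F for each cover G of F
    v := |R|;   M := 4 s^(1/4) v^(3/4);   H := F;   t := 0
    while t < s and ν(H) ≥ M
        choose G uniformly among the covers of H
            with |(G \ H) ∩ R| ≤ 2v/M
        H := G;   t := t + 1
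    if t < s
        F := H                                   (a reset)
    else
        I := an inclusion-minimal subset of H ∩ R
             with cl(F ∪ I) = H
        if |I| > b
            return I
```

The set $I$ exists by (P3). In the next two lemmas we assume $b\ge1$. Then $T\ge1$, and the choice of $b$ gives

$$n>s(T+512).\tag{3.1}$$

**Lemma 3.1.** *There are fewer than $T$ resets, and $v>512s$ in every pass of the main loop.*

*Proof.* Let $F_i$ be the value of $F$ after $i$ resets, and put $z_i=\nu(F_i)/(256s)$. Since $\operatorname{rk}F_i\le is$, (P2) and (3.1) give $z_i>2$ whenever $i\le T$. On the other hand, a reset means that $\nu(F_{i+1})<4s^{1/4}\nu(F_i)^{3/4}$, that is, $z_{i+1}<z_i^{3/4}$. As $z_0\le m$, a $T$-th reset would give $z_T<m^{(3/4)^T}\le2$, a contradiction. □

**Lemma 3.2.** *The random choices in $\mathbf{CLIMB}$ are always possible. Whatever happened earlier, a pass of the main loop ends in a reset or a return with probability greater than $1/2$.*

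*Proof.* Suppose $\nu(H)\ge M$. By (P1), fewer than $M/2$ covers $G$ of $H$ have $|(G\setminus H)\cap R|>2v/M$. Hence the choice is made among more than $M/2$ covers. Consequently any given chain

$$F=H_0\subset H_1\subset\dots\subset H_s$$

is produced with probability at most $(2/M)^s$.

Fix a possible endpoint $H=H_s$. Since $R\cap F=\emptyset$, we have $|H\cap R|\le2sv/M$. By (P3), each difference $H_t\setminus H_{t-1}$ contains an index $j_t\in H\cap R$. By (P1), the sequence $(j_1,\dots,j_s)$ determines the chain. So at most $(2sv/M)^s$ chains end at $H$. The probability of completing $s$ steps and ending at $H$ is therefore at most

$$\left(\frac{4sv}{M^2}\right)^s=\left(\frac14\sqrt{\frac sv}\right)^{2b}=\left(\frac b{8v}\right)^b.$$

If the pass ends in neither a reset nor a return, it completes $s$ steps and ends at $\operatorname{cl}(F\cup I)$ for some $I\subseteq R$ with $|I|\le b$. Since $v\ge b$, there are at most $\sum_{i\le b}\binom vi\le(ev/b)^b$ such sets. This event thus has probability at most $(e/8)^b<1/2$. □

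**Theorem 3.3.** *With probability one, $\mathbf{CLIMB}(W)$ stops. Its output is a free set of size at least $n/(5\log\log m+1026)$. For rational $W$ its expected running time is polynomial.*

*Proof.* If $b=0$, the output is a free set of size one. Let $b\ge1$. By Lemma 3.1, at most $T$ passes end in a reset or a return. By Lemma 3.2, the expected number of passes is at most $2T$. The output is free, since $i\in\operatorname{cl}(I\setminus\{i\})$ would contradict the minimality of $I$.

In both cases the output has at least $b+1\ge n/(2T+1024)$ elements, and $T\le\frac52\log\log m+1$.

Each pass needs polynomially many closures, the set $I$ being found by deleting indices one at a time. Comparisons involving $M$ are made after taking fourth powers. □

## 4. Many Coordinates

To remove the dependence on $m$, we look for a face of $K$ of large dimension with few extreme rays. Faces of bounded complexity were found in dimension two by Kalai [12], and in dimension three, for rational polytopes, in [16]. We need an explicit bound in growing dimension, together with a way of finding the face.

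A *flag* is a chain $F_0\subset F_1\subset\dots\subset F_n$ of closed sets. For $0<i<n$, exactly one other flag differs from it only in $F_i$; we call it the $i$-th *neighbor*. This defines a graph of degree $n-1$, which by (P2) has at most $m^n$ vertices. Put

$$r=\lceil\sqrt n\,\rceil,\qquad N=n^{n^2},$$

and call a flag *bad* if $F_r$ contains more than $N$ atoms. The routine $\mathbf{WALK}(W)$ is the following.

```
input W
Φ := any flag
while Φ is bad
    choose i uniformly from {1, ..., 2n}
    if i < n
        Φ := the i-th neighbor of Φ
J := one index from G \ cl(∅) for each atom G
     contained in the rank r member of Φ
return J
```

Write $W|_J=\{x|_J:x\in W\}\subseteq\mathbb R^J$. The main algorithm $\mathbf{LARGE}(W)$ is:

```
input W
I := CLIMB(W)
if m > N
    J := WALK(W)
    I := the larger of I and CLIMB(W|_J)
return the lattice-subspace given by I in Lemma 2.2
```

We shall show that the walk cannot stay long among bad flags. The proof uses the combinatorial intersection cohomology of fans, which we now recall.

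Let $P$ be a polytope of dimension $d\ge1$ in $\mathbb R^d$, and let $\Delta$ be its normal fan. Cones of codimension $i$ correspond to $i$-dimensional faces of $P$, with inclusions reversed. Let $A$ be the ring of polynomial functions on $\mathbb R^d$, with linear forms in degree one, and let $\mathfrak m$ be the ideal they generate. For $\sigma\in\Delta$, let $\sigma^\perp$ be the space of linear forms vanishing on $\sigma$, and put $A_\sigma=A/(\sigma^\perp)$.

A *sheaf* $\mathcal F$ consists of graded $A_\sigma$-modules $\mathcal F_\sigma$ with compatible degree-preserving $A$-linear restriction maps $\mathcal F_\sigma\to\mathcal F_\tau$, for $\tau$ a face of $\sigma$. Its cellular complex is

$$C^i(\mathcal F)=\bigoplus_{\operatorname{codim}\sigma=i}\mathcal F_\sigma ,$$

with the signed restriction maps as differential. The support function $h$ of $P$ is linear on every cone. Multiplication by $h$ is therefore an endomorphism of degree one of every sheaf, and it commutes with morphisms.

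We use the following results of Barthel–Brasselet–Fieseler–Kaup [4], Bressler–Lunts [6] and Karu [13], collected in [5, §2.5]. They do not require $P$ to be rational. There is a sheaf $\mathcal L$ such that:

- **(L1)** Each $\mathcal L_\sigma$ is a finitely generated free $A_\sigma$-module in nonnegative degrees. Restriction maps its degree zero part isomorphically onto $\mathcal L_{\{0\}}=\mathbb R$.
- **(L2)** The complex $C^\bullet(\mathcal L)$ has cohomology only in position zero, and this cohomology $\Gamma$ is a free $A$-module.
- **(L3)** For $2p<d$, multiplication by $h^{d-2p}$ is an isomorphism $(\Gamma/\mathfrak m\Gamma)_p\to(\Gamma/\mathfrak m\Gamma)_{d-p}$.

For simple polytopes, the next lemma is the dual form of the Grünbaum–Kalai–Sarkaria inequality, a known consequence of the Lefschetz property (see [2]). The kernels in its proof are the weights of McMullen [15] and Fulton–Sturmfels [10]. For rational fans, their embedding into intersection cohomology and the resulting Lefschetz property are close to results in [17, 14]. We claim no priority for the lemma, or for the mere existence of a small face.

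**Lemma 4.1.** *Let $0\le2p<d$, let $\mathcal S$ be a set of $p$-faces of $P$, and let $\mathcal S'$ be the set of $(p+1)$-faces containing a member of $\mathcal S$, where $P$ itself counts as a face. Then $|\mathcal S|\le(p+2)|\mathcal S'|$.*

*Proof.* Let $Z_\bullet$ be the Koszul resolution of $\mathbb R=A/\mathfrak m$. For a sheaf $\mathcal F$, let $\mathbb H^j(\mathcal F)$ be the cohomology of the total complex of $C^\bullet(\mathcal F)\otimes_AZ_\bullet$, where $C^i\otimes Z_q$ has position $i-q$. These are graded vector spaces on which $h$ acts. Since $Z_\bullet$ is free, a short exact sequence of sheaves gives a long exact sequence. By (L2),

$$\mathbb H^0(\mathcal L)=\Gamma/\mathfrak m\Gamma .$$

The double complex is bounded, so $\mathbb H^{i-q}(\mathcal F)$ is computed by a spectral sequence with

$$E_1^{i,-q}=\bigoplus_{\operatorname{codim}\sigma=i}\operatorname{Tor}^A_q(\mathcal F_\sigma,\mathbb R).$$

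For a cone $\sigma$ of codimension $i$,

$$\operatorname{Tor}^A_q(A_\sigma,\mathbb R)=\textstyle\bigwedge^q\sigma^\perp\quad\text{has dimension }\binom iq\text{ and lies in degree }q.\tag{4.1}$$

In particular it vanishes for $q>i$. Hence $\mathbb H^{-1}(\mathcal F)=0$ whenever every $\mathcal F_\sigma$ is free over $A_\sigma$.

Let $\Sigma\subseteq\Delta$ consist of the normal cones of those faces of $P$ which contain a member of $\mathcal S$. This collection is closed under taking faces of cones. It has $|\mathcal S|$ cones of codimension $p$ and $|\mathcal S'|$ cones of codimension $p+1$.

Let $e_\sigma\in\mathcal L_\sigma$ be the element of degree zero which restricts to $1$. By (L1), these elements are compatible with restriction, and each belongs to a homogeneous basis of $\mathcal L_\sigma$. Define a subsheaf $\mathcal E\subseteq\mathcal L$ by $\mathcal E_\sigma=A_\sigma e_\sigma$ for $\sigma\in\Sigma$, and $\mathcal E_\sigma=0$ otherwise. Every $(\mathcal L/\mathcal E)_\sigma$ is free, so $\mathbb H^0(\mathcal E)\to\mathbb H^0(\mathcal L)$ is injective. By (L3), $h$ is injective on $\mathbb H^0(\mathcal L)_p$. It is then injective on $\mathbb H^0(\mathcal E)_p$, and

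$$\dim\mathbb H^0(\mathcal E)_p\le\dim\mathbb H^0(\mathcal E)_{p+1}.\tag{4.2}$$

By (4.1), the degree $q$ part of the spectral sequence of $\mathcal E$ has a single row, and that row vanishes for $i<q$. Thus $\mathbb H^0(\mathcal E)_q$ is the kernel of a linear map

$$\bigoplus_{\sigma\in\Sigma,\ \operatorname{codim}\sigma=q}{\textstyle\bigwedge^q}\sigma^\perp\longrightarrow\bigoplus_{\tau\in\Sigma,\ \operatorname{codim}\tau=q+1}{\textstyle\bigwedge^q}\tau^\perp .$$

The summands have dimension $1$ on the left and $q+1$ on the right. So the left side of (4.2) is at least $|\mathcal S|-(p+1)|\mathcal S'|$, and the right side is at most $|\mathcal S'|$. □

We apply this lemma inside intervals, following the idea of Kalai's convolution of inequalities [11]. For a set $S$ of flags, let $\partial S$ be the set of edges of the flag graph with exactly one end in $S$.

**Lemma 4.2.** *If $n\ge2$ and all flags in $S$ are bad, then $|\partial S|\ge|S|/N$.*

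*Proof.* Let $\alpha=(a_1,\dots,a_u)$ be a sequence of positive integers with sum $n$. A chain of *type* $\alpha$ is a chain $E_0\subset\dots\subset E_u$ of closed sets with $\operatorname{rk}E_i=a_1+\dots+a_i$. Let $S_\alpha$ be the set of such chains which extend to some flag in $S$. Let $S_\alpha^\circ\subseteq S_\alpha$ consist of those chains all of whose extensions to flags lie in $S$.

The flags extending a given chain induce a connected subgraph, because the flag graph of every polytope is connected. Different chains of type $\alpha$ give disjoint subgraphs. For a chain in $S_\alpha\setminus S_\alpha^\circ$, the subgraph contains an edge of $\partial S$. Therefore

$$|S_\alpha|\le|S^\circ_\alpha|+|\partial S|.\tag{4.3}$$

Suppose $a_i\le a_{i+1}$. Form $\alpha'$ by replacing this pair with $(a_i+1,\ a_{i+1}-1)$ and deleting a zero entry if one appears. We claim that

$$|S^\circ_\alpha|\le n\,|S_{\alpha'}|.\tag{4.4}$$

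Fix all members of a chain except $E_i$. The interval $[E_{i-1},E_{i+1}]$ is the face lattice of a polytope of dimension $d=a_i+a_{i+1}-1$. The choices of $E_i$ which give a chain in $S^\circ_\alpha$ form a set $\mathcal S$ of faces of dimension $p=a_i-1$, and $2p<d$.

If $E'\in\mathcal S'$ contains $E_i\in\mathcal S$, the chain together with $E'$ extends to a flag, which must lie in $S$. So replacing $E_i$ by $E'$ gives a member of $S_{\alpha'}$; if $E'=E_{i+1}$, the repetition is dropped. Lemma 4.1 gives $|\mathcal S|\le(a_i+1)|\mathcal S'|\le n|\mathcal S'|$. Summing over the fixed members proves (4.4).

Now start from $(1,\dots,1)$ and make such replacements as long as possible. Each one decreases $\sum_i ia_i$, which starts at $n(n+1)/2$ and is always at least $n$. After $\ell\le n(n-1)/2$ replacements we reach a strictly decreasing sequence $\omega$. Its first entry $a$ satisfies $a^2\ge n$, so $a\ge r$. Iterating (4.3) and (4.4), we obtain

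$$|S|\le n^\ell\big(|S_\omega|+|\partial S|\big)\le n^\ell\big(|S^\circ_\omega|+2|\partial S|\big).$$

For a chain in $S^\circ_\omega$, the set $E_1$ contains the rank $r$ member of a bad flag, and hence more than $N$ atoms. The chain thus extends to more than $N$ flags, all in $S$, and so $|S^\circ_\omega|\le|S|/N$. Since $n^\ell\le N/4$, we get $|S|\le\frac14|S|+\frac N2|\partial S|$, which proves the lemma. □

**Theorem 4.3.** *For $n\ge2$, the expected number of steps of $\mathbf{WALK}(W)$ is $O(n^3N^2\log m)$.*

*Proof.* We use the standard Cheeger argument [9]. Let $B$ be the set of bad flags, and let $g$ be a real function on flags which vanishes outside $B$. Apply Lemma 4.2 to the sets $\{g^2>\theta\}$ and integrate over $\theta>0$. Then apply the Cauchy–Schwarz inequality. With sums taken over the edges $\Phi\Psi$, this gives

$$\frac{\|g\|^2}N\le\sum\big|g(\Phi)^2-g(\Psi)^2\big|\le\Big(\sum\big(g(\Phi)-g(\Psi)\big)^2\Big)^{1/2}\big(2n\|g\|^2\big)^{1/2}.$$

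So the Laplacian $D$ of the flag graph satisfies $\langle Dg,g\rangle\ge\|g\|^2/(2nN^2)$.

The transition matrix $\mathrm{Id}-D/(2n)$ is symmetric and positive semidefinite. Its submatrix indexed by $B$ therefore has norm at most $1-1/(4n^2N^2)$. From any starting flag, the probability of remaining in $B$ for $t$ steps is at most

$$|B|^{1/2}\,e^{-t/(4n^2N^2)}\le m^{n/2}\,e^{-t/(4n^2N^2)}.$$

This is less than $1/2$ for $t=\lceil4n^2N^2(1+n\log m)\rceil$. By the Markov property, the expected number of steps is at most $2t$. □

The next two theorems together prove Theorem 1.1.

**Theorem 4.4.** *For every directed $W$ of dimension $n\ge2$, rational or not, $\mathbf{LARGE}(W)$ stops with probability one. Its output is a lattice-subspace of $W$ of dimension at least (1.1).*

*Proof.* The first call of $\mathbf{CLIMB}$ gives the second bound in (1.1). Note that $\log\log N\le3\log n$. Hence if $m\le N$, the same call also gives the first bound.

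Let $m>N$. By Theorem 4.3 the walk stops, and its output satisfies $|J|\le N$. The vectors $y_j$, $j\in J$, generate an $r$-dimensional face $K'$ of $K$. They are also the coordinate functionals of $W|_J$. Since $K'$ contains no line, $W|_J$ is directed, and it has dimension $r\ge2$. By Theorem 3.3, the second call returns a set of size at least $r/(15\log n+1026)$ which is free for $W|_J$.

The faces of $K'$ are exactly the faces of $K$ contained in $K'$. By the description of closure in terms of faces, this set is also free for $W$. Lemma 2.2 completes the proof. □

**Theorem 4.5.** *For rational $W$, the algorithm $\mathbf{LARGE}$ runs in expected polynomial time.*

*Proof.* There are at most two calls of $\mathbf{CLIMB}$, and Theorem 3.3 applies to both. The routine $\mathbf{WALK}$ is called only when $N<m$, so its expected number of steps is $O(n^3m^2\log m)$. Finding an initial flag, finding a neighbor and counting atoms require only lists of covers, which are computed in polynomial time. The last step is polynomial by Lemma 2.2. □

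## 5. Simplex Sections

Theorem 1.1 has the following geometric form.

**Theorem 5.1.** *Let $P$ be a convex polytope of dimension $d\ge1$. Put $n=d+1$, and let $m$ be the smaller of its numbers of vertices and of facets. For some $k$ not less than (1.1), there are vertices $v_1,\dots,v_k$ and facets $G_1,\dots,G_k$ such that*

$$v_i\in G_j\iff i\ne j.\tag{5.1}$$

*The affine hull of these vertices meets $P$ in a simplex of dimension $k-1$.*

*Proof.* The existence of a configuration (5.1) is invariant under polarity, so we may assume that $P$ has $m$ facets. Its facet inequalities identify the cone over $P$ with $W^+$ for a directed subspace $W\subseteq\mathbb R^m$ of dimension $n$.

By Theorem 1.1 and Lemma 2.2 there are a set $I$ of the required size and vectors $x_i\in W^+$ with $x_i(j)=\delta_{ij}$ for $i,j\in I$. Write $x_i$ as a sum of vectors on extreme rays. All the summands vanish on $I\setminus\{i\}$, and one of them is positive at $i$. These summands give the vertices in (5.1).

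Given (5.1), let $f_j$ be the affine function which is nonnegative on $P$, vanishes on $G_j$, and has $f_j(v_j)=1$. At an affine combination $\sum\alpha_iv_i$ it takes the value $\alpha_j$. Thus the $v_i$ are affinely independent, and such a combination belongs to $P$ exactly when all $\alpha_j\ge0$. □

For example, a $d$-polytope with vertices in $\{0,1\}^d$ has a simplex section with $\Omega(d/\log d)$ vertices.

Some loss of dimension is unavoidable. Let $W$ be the direct sum of $n/3$ copies of

$$\{x\in\mathbb R^4:x(1)+x(3)=x(2)+x(4)\}.$$

Any three indices of one copy include both indices on one side of the equation, and a nonnegative vector vanishing on these two vanishes on the whole copy. So a free set has at most $2n/3$ elements. Whether a bound linear in $n$ holds independently of $m$ is not decided here.
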